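# Minimax Hypervolume Rates for Probe-then-Commit Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probe-then-commit (PtC) bandit, an agent measures the $d$-dimensional outcomes of $q$ out of $K$ arms in each round and executes one of them. Its loss after $T$ rounds is the hypervolume gap between the convexified Pareto frontier and the convex hull of the executed outcomes. Shi (2026) stated the bound $\tilde O(K_Pd/\sqrt{qT}+d/\sqrt T)$, where $K_P$ is the frontier size. We show that the correct order in the horizon is $1/T$. Under a weaker noise assumption, uniform probing with a greedy commit has normalized expected gap at most $28(K/q+\sqrt d)/T$ plus an exponentially decaying term. Both $K/q$ and $\sqrt d$ are necessary. For i.i.d. rounds and fixed $d$, a second algorithm competes with the best subset of $\Theta(T)$ arms up to $O(K/(qT))$. With matching lower bounds, this shows that the minimax horizon for expected gap $\epsilon$ is $\Theta\big(K/(q\epsilon)+\min\{K_P,\epsilon^{-(d-1)/2}\}\big)$, without logarithmic factors.

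## I. Introduction

A device within reach of several radio links or edge servers can often measure a few of them in a time slot, although its traffic goes through only one. Each measurement returns several quantities, such as rate, delay and energy. When no preference among these is fixed in advance, the device should build up a collection of operating points whose time-sharing combinations are as good as the Pareto frontier.

Shi [1] modeled this task as a PtC multi-objective bandit. The main theorem of that paper [1, Thm. 1] states that an optimistic algorithm has hypervolume gap
$$\mathbb E[\mathcal L_T^{\rm HV}]=\tilde O\big(K_Pd/\sqrt{qT}+d/\sqrt T\big),\tag{1}$$
and the second term is described there as unavoidable.

The scale $T^{-1/2}$ is that of mean estimation. However, noise spreads the executed outcomes around their means and enlarges their convex hull, so the means need not be estimated. Two costs remain. Rare favorable outcomes have to be found, which probing accelerates. The frontier also has to be assembled from one point per round, which probing does not accelerate. We determine both costs.

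Our contributions are the following.

- **A $1/T$ rate with sharp dimension dependence (Sec. V-B).** A parameter-free rule has normalized gap at most $28(K/q+\sqrt d)/T$ plus an exponentially decaying term. The frontier size appears only in the latter.
- **Competing with linearly many arms (Sec. V-C).** For i.i.d. rounds, an algorithm based on mixed volumes matches the best $\lfloor T/(48d)\rfloor$ arms up to $O(K/(qT))$.
- **Matching lower bounds (Sec. V-D).** For fixed $d$ and reference point, we obtain the minimax horizon up to constants, jointly in $K$, $q$, $K_P$ and the accuracy. The lower bounds also show that (1) cannot hold uniformly in $K$ for any algorithm.
- **Independent arms (Sec. VI).** The term $\sqrt d$ is caused by dependence between arms. Without such dependence, the leading term is dimension-free.

### A. Related Work

*1) Hypervolume in multi-objective learning:* Vector-reward bandits were studied in [2], and hypervolume regret for black-box optimization in [3]. Gutowski et al. [4] bound a cumulative $(1-1/e)$-regret for the hypervolume of a slate of mean vectors. These criteria differ from the attained-set gap, for which we know of no improvement on (1). The model, the metric and the greedy commit rule used here are from [1].

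*2) Probing with scalar rewards:* Bhaskara et al. [5] obtained horizon-free regret by using the surplus from taking the best of several probes to pay for variance. Guan [6] proved that the minimax regret is $\Theta(\frac{K-q}{K}\min\{T,K/q\})$ for $2\le q<K$. Our Lemma 4 is a version of their surplus argument, and Theorem 3(a) is a rare-event version of the hidden-arm bound in [6]. Hypervolume is nonlinear and involves all preference directions at once, so these results do not bound it.

*3) Random convex hulls:* Building on [7], Hayakawa [8] showed that the hull of $N$ i.i.d. bounded vectors is within $O(d/N)$ of their mean with high probability. This is the closest precedent for a $1/T$ rate. Applied arm by arm, it gives order $K/T$ up to logarithmic and dimensional factors. It gives no gain from $q$, since only one probed outcome per round enters the hull.

*4) Geometric tools:* We use mixed volumes [9], polytope approximation [10] and the Cayley embedding [11]. The proof of Lemma 2 adapts the classical $\sqrt d$ bound on the total influence of a monotone function [12]; see [13] for continuous influences. The contraction step in Theorem 1 follows the pattern of greedy analysis in [14], with Minkowski's inequality in place of submodularity.

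**Notation:** We write $[n]=\{1,\dots,n\}$, $Q=[0,1]^d$, and $\Delta_d$ for the probability simplex. The order $\preceq$ and the positive part $[\cdot]^+$ act coordinate-wise. For a convex body $A$, $|A|$ is its volume and $h_A(u)=\max_{x\in A}\langle x,u\rangle$. We set $\kappa=K/q$ and $\tau_p(x)=(1-p)x+p\mathbf 1$.

## II. Problem Formulation

### A. System Model and PtC Feedback Protocol

Let $d\ge2$ and $1\le q\le K$. In round $t$, arm $k\in[K]$ has an outcome $\mathbf r_t(k)\in Q$ with unknown mean $\mu(k)$. The learner chooses a set $S_t$ of $q$ arms, sees their outcomes, and executes some $k_t\in S_t$. The attained set is $\mathcal A_T=\operatorname{conv}\{\mathbf r_t(k_t):t\le T\}$.

### B. Pareto Structure and Performance Metrics

Let $\mathcal P^*$ be the set of undominated mean vectors, $K_P$ its cardinality, and $\mathcal C^*=\operatorname{conv}\mathcal P^*$. Fix a reference point $z$ with negative coordinates, as in [1], and put
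$$V_0=\prod_j(1-z_j),\qquad \zeta=\min_j\frac{-z_j}{1-z_j},\qquad \omega=\min_j\frac1{1-z_j}.$$
For example, $z=-\mathbf 1$ gives $\zeta=\omega=1/2$. The hypervolume $\mathcal H(\mathcal S)$ is the volume of $\{y:z\preceq y\preceq x\text{ for some }x\in\mathcal S\}$. Its largest possible value is $V_0$, and "normalized" means divided by $V_0$. The gap of [1] is
$$\mathcal L_T^{\rm HV}=[H^*-\mathcal H(\mathcal A_T)]^+,\qquad H^*=\mathcal H(\mathcal C^*).$$
This is a difference of volumes, so a surplus in one place can offset a deficit elsewhere.

We also compare with the best $m$ arms:
$$H_m^*=\max_{1\le|I|\le m}\mathcal H\big(\operatorname{conv}\{\mu(k)\}_{k\in I}\big),\qquad \mathcal L_T^{(m)}=[H_m^*-\mathcal H(\mathcal A_T)]^+.$$
For $m\ge K_P$ we have $\mathcal L_T^{(m)}=\mathcal L_T^{\rm HV}$.

## III. Motivating Examples

*1) An intermittent link:* All links look alike, except that one has a high rate in a fraction $p$ of the slots. Missing it costs order $p$. It is likely to be missed when $p$ is small compared with $K/(qT)$.

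*2) A shared burst:* All servers improve together when a common backhaul is briefly idle. Extra probes do not reveal such slots sooner. Missing them displaces the entire frontier, which can cost order $\sqrt d/T$.

*3) Many deterministic configurations:* Even a fully known curved frontier must be approximated by at most $T$ executed points. This can cost order $T^{-2/(d-1)}$.

## IV. Algorithm Design

### A. Preliminaries on Regions and Mixed Volumes

For the algorithms and the upper-bound proofs, apply the map $x_j\mapsto(x_j-z_j)/(1-z_j)$. The reference point becomes $0$, outcomes lie in $[\zeta,1]^d$, and volumes are divided by $V_0$. Let $o$ be the image of $\mathbf 0$. Every outcome is $\succeq o$.

A *region* is a polytope $A\subseteq Q$ such that $x\in A$ and $0\preceq y\preceq x$ imply $y\in A$. Convex Minkowski combinations of regions are regions: to obtain a point $y$ below a sum $x$, multiply coordinate $j$ of each summand by $y_j/x_j$, with $0/0=0$. Consequently, the convex hull of finitely many regions is a region.

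Let $D(P)$ be the smallest region containing $P$. Its volume is the hypervolume of $\operatorname{conv}P$, and
$$h_{D(P)}(u)=\max_{x\in P}\langle x,[u]^+\rangle .$$

We use three standard facts [9, Secs. 5.1 and 7.2]. Here $A[i]$ denotes $i$ copies of $A$.

- **(F1)** For $\lambda_i\ge0$, the volume $|\sum_i\lambda_iL_i|$ equals $\sum\lambda_{i_1}\cdots\lambda_{i_d}V(L_{i_1},\dots,L_{i_d})$. The mixed volume $V$ is nonnegative and symmetric. It is positively homogeneous and monotone in each argument, and $V(L[d])=|L|$.
- **(F2)** For polytopes $L_1,\dots,L_{d-1}$, there is a finitely supported nonnegative measure $\sigma$ on the unit sphere with $V(L_1,\dots,L_{d-1},L)=\int h_L\,d\sigma$ for all convex bodies $L$.
- **(F3)** (Minkowski's inequality.) $V(A[d-1],L)\ge|A|^{1-1/d}|L|^{1/d}$.

Suppose the $L_i$ in (F2) are regions. Move each atom $u$ of $\sigma$ to $[u]^+/\|[u]^+\|_1$ and multiply its mass by $\|[u]^+\|_1$, discarding it if $[u]^+=0$. This gives a measure $\nu$ on $\Delta_d$, the *direction measure* of $(L_1,\dots,L_{d-1})$, with
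$$V(L_1,\dots,L_{d-1},L)=\int_{\Delta_d}h_L\,d\nu\quad\text{for every region }L.\tag{2}$$
Taking $L=Q$ shows that $\nu(\Delta_d)\le1$.

Throughout, $A_t=D(\{o\}\cup\{\mathbf r_s(k_s)\}_{s\le t})$. Ties are broken by fixed measurable rules.

### B. Uniform Probing with a Greedy Commit

> **Algorithm 1: PtC-Greedy.** In each round $t$:
> 1. Probe a uniformly random set $S_t$ of $q$ arms.
> 2. Execute the $k\in S_t$ that maximizes $|D(A_{t-1}\cup\{\mathbf r_t(k)\})|$.

This rule needs neither $T$ nor $K_P$.

### C. Matching a Target in $d$ Passes

Our bound for Algorithm 1 loses a logarithm when $K_P$ is comparable to $T$. The second algorithm removes it. It selects a target region $B$ and replaces the arguments of $V(B,\dots,B)$ by attained regions, one at a time. By (2), each replacement is a linear problem with weights known to the learner.

> **Algorithm 2: PtC-Mixed.** Cover $[K]$ by $G=\lceil\kappa\rceil$ groups of $q$ arms. Set
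> $$n=\lfloor T/(6G)\rfloor,\qquad m=\lfloor T/(48d)\rfloor,\qquad b=(\log T)^{-2}.$$
> If $n=0$ or $m=0$, run Algorithm 1 instead.
>
> **Phase 1.** Run Algorithm 1 for $\lfloor T/3\rfloor$ rounds, and let $A$ be the attained region. Call an outcome $x$ *ordinary* if $\langle x,u\rangle\le h_A(u)+b$ for all $u\in\Delta_d$.
>
> **Phase 2.** Probe each group $2n$ times, committing greedily. Let $F_{g,s}$ be the region generated by $A$ and the ordinary outcomes in probes $2s-1$ and $2s$ of group $g$. Put
> $$M_g=\frac1n\sum_{s=1}^nF_{g,s},\qquad M=D\Big(\bigcup_gM_g\Big).$$
> Choose a set $P\subseteq M$ of at most $m$ points maximizing $|D(P)|$, and let $B=D(P)$.
>
> **Phase 3.** For $i=1,\dots,d$, perform the following pass.
> 1. Let $\nu_i$ be the direction measure of $(B_1,\dots,B_{i-1},B[d-i])$.
> 2. Partition $\Delta_d$ into sets $U_y$, $y\in P$, on which $h_B(u)=\langle y,u\rangle$. Put $w_y=\nu_i(U_y)$.
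> 3. For each $y$ with $w_y>0$, put $v_y=w_y^{-1}\int_{U_y}u\,d\nu_i$ and choose $g(y)\in\arg\max_gh_{M_g}(v_y)$. Probe group $g(y)$ for $8\lceil mw_y\rceil$ rounds, each time executing the outcome with the largest inner product with $v_y$.
> 4. Let $B_i$ be the region attained at the end of the pass.
>
> Play arbitrarily in any remaining rounds.

### D. Complexity and Probe Overhead

Since $\sum_y\lceil mw_y\rceil\le2m$, Phase 3 takes at most $16dm\le T/3$ rounds. The three phases therefore fit in the horizon. Algorithm 1 evaluates $q$ hypervolumes per round. Algorithm 2 solves a subset-selection problem exactly, and we make no claim about its running time.

## V. Theoretical Results

### A. Assumptions

Let $\mathcal F_t$ be the history through round $t$. The learner's fresh randomness in round $t$ is independent of the pair $(\mathcal F_{t-1},(\mathbf r_t(k))_k)$.

**Assumption 1.** $\mathbb E[\mathbf r_t(k)\mid\mathcal F_{t-1}]=\mu(k)$ for all $t$ and $k$.

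**Assumption 2.** The arrays $(\mathbf r_t(k))_{k\in[K]}$ are i.i.d. over $t$.

Assumption 1 follows from the conditional sub-Gaussian assumption of [1]. Both assumptions allow any dependence between arms and between objectives within a round.

### B. A Fast Rate for the Attained-Set Gap

**Theorem 1 (Gap of PtC-Greedy).** *Under Assumption 1, for all $T,m\ge1$, Algorithm 1 satisfies*
$$\frac{\mathbb E[\mathcal L_T^{(m)}]}{V_0}\le\frac{28\,(K/q+\sqrt d)}{T}+d\log\frac1\zeta\cdot\exp\Big(-\frac{\zeta T}{8d\,(m+K/q)}\Big).\tag{3}$$
*In particular, $m=K_P$ gives a bound on $\mathbb E[\mathcal L_T^{\rm HV}]$.*

Using $xe^{-x}\le e^{-x/2}$, the second term is at most $K/(qT)$ once
$$T\ge\frac{16d\,(m+K/q)}{\zeta}\log\frac{16d^2m}{\zeta^2}.\tag{4}$$
Compared with (1), the exponents of $T$ and $q$ double. The factor $K_P$ leaves the leading term, and the factor $d$ becomes an additive $\sqrt d$. The dependence on $K$ is necessary by Theorem 3. The complete proof is in Appendix A.

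*Proof sketch.* Call an outcome closing if executing it would eliminate the current gap. If closing outcomes are frequent, uniform probing soon finds one. If they are rare, removing them barely changes the volume generated by the means. This uses two stability bounds: moving one point a fraction $p$ toward $\mathbf 1$ adds volume at most $p$, and moving all points adds at most $7\sqrt d\,p$. Minkowski's inequality then shows that the remaining outcomes contract the logarithmic volume deficit.

### C. Competing with Linearly Many Arms

**Theorem 2 (Gap of PtC-Mixed).** *Let Assumption 2 hold, $T\ge48d$, and $m=\lfloor T/(48d)\rfloor$. There is a constant $C=C(d,z)$ such that Algorithm 2 satisfies*
$$\mathbb E[\mathcal L_T^{(m)}]\le C\,\frac{K}{qT},\tag{5}$$
$$\mathbb E[\mathcal L_T^{\rm HV}]\le C\Big(\frac K{qT}+T^{-2/(d-1)}\,\mathbb I\{T<48dK_P\}\Big).\tag{6}$$

The complete proof is in Appendix B.

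*Proof sketch.* After Phase 1, a single non-ordinary outcome would typically close the gap. Ordinary outcomes change support functions by at most $b$. Over this short range, the surplus from taking the better of two samples absorbs the estimation error in every direction. The same surplus absorbs the sampling error in each pass of Phase 3.

### D. Lower Bounds and the Minimax Horizon

**Theorem 3 (Lower bounds).** *Fix $K$, $q$, $T$ and any policy. Each of the following holds on some instance satisfying Assumption 2.*

*(a) With $K_P=1$ and independent arms,*
$$\mathbb E[\mathcal L_T^{\rm HV}]\ge\tfrac14\,\omega V_0\min\{1,K/(qT)\}.$$

*(b) If $K\ge d2^{d-1}$ and $T\ge\sqrt d$, then with $K_P\le d2^{d-1}$,*
$$\mathbb E[\mathcal L_T^{\rm HV}]\ge\tfrac1{48}\,\omega^{3/2}V_0\sqrt d/T.$$

*(c) If $K\ge3^dT$, then with deterministic outcomes and $K_P\le3^dT$,*
$$\mathcal L_T^{\rm HV}\ge c_d\,T^{-2/(d-1)},$$
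*where $c_d>0$ depends only on $d$.*

These are the three examples of Sec. III, and they are proved in Appendix C. Parts (a) and (b) show that, under (4) and for $d2^{d-1}\le m\le K$, the minimax gap over instances with $K_P\le m$ is
$$\Theta\big(V_0(K/q+\sqrt d)/T\big),$$
with constants depending only on $\omega$.

*Remark 1.* With $K=qT$, part (a) gives a constant gap, while the right side of (1) tends to zero even if it hides powers of $\log K$. Thus (1) is false as a bound uniform in $K$. Its derivation [1, Lemma 2] assigns order $qT$ probes to every Pareto arm, which is impossible in general.

**Corollary 1 (Minimax horizon).** *For $1\le m\le K$, let $T^*(\epsilon)$ be the least horizon at which some policy has $\mathbb E[\mathcal L_T^{\rm HV}]\le\epsilon$ on every instance with $K_P\le m$ that satisfies Assumption 2. For $0<\epsilon<\min\{1/2,\omega V_0/4\}$,*
$$T^*(\epsilon)=\Theta\Big(\frac K{q\epsilon}+\min\{m,\epsilon^{-(d-1)/2}\}\Big),$$
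*with constants depending only on $d$ and $z$. Under Assumption 1 alone, Algorithm 1 attains this horizon with the second term multiplied by $\log(1/\epsilon)$.*

*Proof.* The upper bound follows from (6). Theorem 3(a) forces $T\ge\omega V_0K/(4q\epsilon)$. Theorem 3(c) forces either $T>m/3^d$ or $c_dT^{-2/(d-1)}\le\epsilon$.

For the last claim, Lemma 5 in Appendix B gives $m'=O(\min\{m,\epsilon^{-(d-1)/2}\})$ with $H^*-H^*_{m'}\le\epsilon/2$. Apply (3) with $m'$ and use $\kappa\log(1/\epsilon)\le\kappa/\epsilon$. ∎

For $d\le3$ the first term dominates, so the horizon is inversely proportional to $q$ all the way to $q=K$. For $d\ge4$ and large frontiers, the benefit of probing can saturate earlier.

## VI. Extension: Independent Arms

The instance in Theorem 3(b) has many arms improving in the same round. Excluding this removes the dimension from the leading term.

**Theorem 4 (Dimension-free leading term).** *Suppose that Assumption 1 holds and that, given $\mathcal F_{t-1}$, the vectors $\mathbf r_t(1),\dots,\mathbf r_t(K)$ are pairwise independent. Then (3) holds with $\sqrt d$ replaced by $1$.*

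Under (4) the normalized gap is then at most $57K/(qT)$, which matches Theorem 3(a). The proof is in Appendix D.

## VII. Conclusion

The worst-case attained-set hypervolume gap has order $(K/q+\sqrt d)/T$ for long horizons. For i.i.d. rounds and fixed $d$, the minimax horizon is the sum of a search cost, which falls as $1/q$, and a representation cost, which does not depend on $q$. Two questions remain open. We have not determined the best dependence on $d$ in Theorem 2. We also do not know whether the extra logarithm in Corollary 1 is necessary under Assumption 1 alone.

## Appendix A: Proof of Theorem 1

We work in the normalized coordinates of Sec. IV-A.

### Step 0: Two Stability Bounds

**Lemma 1 (Moving one point).** *If $A$ is a region, $y\in A\cap(0,1]^d$ and $p\in[0,1]$, then $|D(A\cup\{\tau_p(y)\})|\le|A|+p$.*

*Proof.* For $x\in(0,1]^d$ let $L$ be the box $[0,x]$, so that $D(A\cup\{x\})=\operatorname{conv}(A\cup L)$. Let $\mathcal U$ be the set of unit outer facet normals of $A+L$. It does not depend on $x$, because the normal fan of $L$ does not. Write $A^u$ and $L^u$ for the faces in direction $u$.

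The Cayley polytope $\operatorname{conv}((A\times\{0\})\cup(L\times\{1\}))$ projects onto $\operatorname{conv}(A\cup L)$, and the projections of its lower facets tile this image. Besides its top and bottom, it has one facet for each $u\in\mathcal U$. That facet joins $A^u\times\{0\}$ to $L^u\times\{1\}$ and has outer normal $(u,h_A(u)-h_L(u))$. The lower facets are therefore the bottom and those with $h_L(u)>h_A(u)$. Slicing each projected facet orthogonally to $u$ gives
$$|D(A\cup\{x\})|-|A|=\sum_{u\in\mathcal U}\big[\langle x,[u]^+\rangle-h_A(u)\big]^+\int_0^1\operatorname{vol}_{d-1}\big((1-\lambda)A^u+\lambda L^u\big)\,d\lambda .$$

The face $L^u$ is a translate of $\sum_{j:u_j=0}x_j[0,e_j]$. By (F1) in dimension $d-1$, each integral is a polynomial in $x$ with nonnegative coefficients.

Now put $x=\tau_p(y)$. Every factor above is a nonnegative, nondecreasing, convex function of $p$, and this class is closed under sums and products. So the left side is convex in $p$. It is $0$ at $p=0$ and at most $1$ at $p=1$, hence at most $p$. ∎

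**Lemma 2 (Moving all points).** *If $A$ is a region with $|A|>0$ and $p\in[0,1]$, then $|(1-p)A+pQ|\le|A|+7\sqrt d\,p$.*

*Proof.* Put $a=|A|$, and let $s_j(t)$ be the $(d-1)$-volume of $A\cap\{x_j=t\}$ for $t\in[0,1]$. This function is nonincreasing, is at most $1$, and has integral $a$. It is log-concave by the Brunn–Minkowski inequality. We claim that
$$\int_0^1(s_j-a)^2\ge\frac a{32}\,(s_j(0)-a)^2.\tag{7}$$

We may assume $\alpha=a/s_j(0)<1$. Put $\eta=1-\alpha$, $t_0=\alpha/8$ and $\lambda=4\eta/\alpha$. Suppose that $s_j(t_0)<(1-\eta/2)s_j(0)$. Log-concavity for $t\ge t_0$ and monotonicity for $t\le t_0$ then give $s_j(t)\le s_j(0)e^{\eta/2-\lambda t}$. Integrating,
$$\alpha\le e^{\eta/2}\,\frac{1-e^{-\lambda}}\lambda\le\frac{e^{\eta/2}}{1+\lambda/2}=\frac{\alpha e^{\eta/2}}{1+\eta}<\alpha,$$
a contradiction. Hence $s_j-a\ge(s_j(0)-a)/2$ on $[0,t_0]$. Since $t_0\ge a/8$, (7) follows.

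The functions $x\mapsto s_j(x_j)-a$ are the projections of the indicator of $A$ onto mutually orthogonal subspaces of $L^2(Q)$. Bessel's inequality gives $\sum_j\int(s_j-a)^2\le a$. With (7) and Cauchy–Schwarz,
$$\sum_j(s_j(0)-a)\le\sqrt{32d}.\tag{8}$$

Let $A^{(t)}=e^{-t}A+(1-e^{-t})Q$. Since $A$ is a region, $s_j(0)$ is the volume of its projection along $e_j$. Thus $|A+\varepsilon Q|=a+\varepsilon\sum_js_j(0)+O(\varepsilon^2)$, and the left side of (8) is the derivative of $|A^{(t)}|$ at $t=0$. Each $A^{(t)}$ is a region and $(A^{(t)})^{(s)}=A^{(t+s)}$, so the derivative is at most $\sqrt{32d}$ for all $t\geq 0$.

The volume therefore increases by at most $\sqrt{32d}\log\frac1{1-p}$. For $p\le1/7$ this is at most $\frac76\sqrt{32d}\,p\le7\sqrt d\,p$. For $p>1/7$ the lemma is trivial. ∎

### Step 1: Two Types of Rounds

Let $I$ attain $H_m^*$ and put $C=D(\{\mu(k)\}_{k\in I})$. Define
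$$\Gamma_t=[\,|C|-|A_t|\,]^+,\qquad W_t=[\log(|C|/|A_t|)]^+.$$
Both are nonincreasing, and $\Gamma_t\le\min\{1,W_t\}$. Since $\zeta Q\subseteq A_0$, we have $W_0\le d\log(1/\zeta)$. For any fixed set $J$ of arms,
$$\Pr(S_t\cap J\ne\emptyset)\ge1-(1-1/\kappa)^{|J|}\ge\frac{|J|}{|J|+\kappa}.\tag{9}$$

In Steps 1–3, condition on $\mathcal F_{t-1}$, suppose $\Gamma_{t-1}>0$, and write $A=A_{t-1}$. Call $k\in I$ *closing* if $|D(A\cup\{\mathbf r_t(k)\})|\ge|C|$. Let $N$ be the number of closing arms, and put
$$\Pi=\mathbb E\min\{N,\sqrt d\}.$$
The round has *type 1* if $\Pi\ge\Gamma_{t-1}/14$, and *type 2* otherwise. The type is $\mathcal F_{t-1}$-measurable.

If a closing arm is probed, the greedy commit makes $\Gamma_t=0$. So in a round of type 1, (9) gives
$$\Pr(\Gamma_t=0)\ge\mathbb E\frac N{N+\kappa}\ge\frac{\Pi}{\kappa+\sqrt d}\ge\frac{\Gamma_{t-1}}{14(\kappa+\sqrt d)}.\tag{10}$$

### Step 2: Removing Closing Outcomes in a Round of Type 2

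Let $p_k$ be the probability that $k$ is closing. Then $p_k\le\Pr(N\ge1)\le\Pi<1/2$. Define
$$\tilde\mu_k=\mathbb E[\mathbf r_t(k)\mid k\text{ is not closing}],\qquad \tilde C=D(\{\tilde\mu_k\}_{k\in I}).$$
Put
$$p=\Pr(N>\sqrt d),\qquad p_k'=\Pr(k\text{ is closing},\,N\le\sqrt d),\qquad \rho_k=\frac{p_k'}{1-p}\le2p_k'.$$
Since outcomes are $\preceq\mathbf 1$ and $p_k\le p+p_k'$,
$$\mu(k)\preceq\tau_{p_k}(\tilde\mu_k)\preceq\tau_{p+p_k'}(\tilde\mu_k)=\tau_p\big(\tau_{\rho_k}(\tilde\mu_k)\big).$$

Add the points $\tau_{\rho_k}(\tilde\mu_k)$ to $\tilde C$ one at a time using Lemma 1, and then apply Lemma 2. The resulting region contains $C$, so
$$|C|\le|\tilde C|+2\sum_kp_k'+7\sqrt d\,p\le|\tilde C|+7\Pi .$$
Here we used $\Pi=\sum_kp_k'+\sqrt d\,p$. As $7\Pi<(|C|-|A|)/2$,
$$|\tilde C|\ge\tfrac12(|A|+|C|)\ge\sqrt{|A|\,|C|}.\tag{11}$$

### Step 3: Contraction in a Round of Type 2

Let $\nu$ be the direction measure of $A[d-1]$. Partition $\Delta_d$ into sets $U_k$, $k\in I$, on which $h_{\tilde C}(u)=\langle\tilde\mu_k,u\rangle$. Define
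$$\ell_k=\mathbb I\{k\text{ is not closing}\}\int_{U_k}[\langle\mathbf r_t(k),u\rangle-h_A(u)]^+\,d\nu(u).$$
Using $1-p_k\ge1/2$, Jensen's inequality, (2), (F3) and (11),
$$\mathbb E\sum_k\ell_k\ge\frac12\big(V(A[d-1],\tilde C)-|A|\big)\ge\frac{|A|}2\Big(\Big(\frac{|\tilde C|}{|A|}\Big)^{1/d}-1\Big)\ge\frac{|A|\,W_{t-1}}{4d}.\tag{12}$$

Write $A^k=D(A\cup\{\mathbf r_t(k)\})$. By (2), $|A|+\ell_k\le V(A[d-1],A^k)$. Since $A\subseteq A^k\subseteq Q\subseteq\zeta^{-1}A$, monotonicity gives
$$|A|+\ell_k\le\min\{|A^k|,\ |A|/\zeta\}.$$
Also $|A|+\ell_k\le|C|$, because $\ell_k$ vanishes for closing arms.

Let $\ell=\max_{k\in S_t\cap I}\ell_k$, with $\ell=0$ if the intersection is empty. The greedy commit gives $|A_t|\ge|A|+\ell$. Hence
$$W_{t-1}-W_t\ge\log\frac{|A|+\ell}{|A|}\ge\frac{\ell}{|A|+\ell}\ge\frac{\zeta\ell}{|A|}.$$

The maximum $\ell$ is at least the average of $\ell_k$ over $S_t\cap I$. By symmetry and (9), its expectation over $S_t$ is at least
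$$\frac{\Pr(S_t\cap I\neq\emptyset)}{|I|}\sum_k\ell_k\ge\frac{1}{m+\kappa}\sum_k\ell_k.$$
Combining this with (12),
$$\mathbb E W_t\le(1-\beta)W_{t-1},\qquad \beta=\frac{\zeta}{4d(m+\kappa)}.\tag{13}$$

### Step 4: Combining the Two Types

Let $T_i(t)$ count the rounds of type $i$ up to time $t$, and put $\gamma=1/(14(\kappa+\sqrt d))$. By (10) and (13), for every $x>0$ the processes
$$\mathbb I\{\Gamma_t>x\}\,e^{\gamma xT_1(t)}\qquad\text{and}\qquad W_t\,e^{\beta T_2(t)}$$
are supermartingales. On $\{\Gamma_T>0\}$ we have $T_1(T)+T_2(T)=T$. Therefore
$$\begin{aligned}\mathbb E\Gamma_T&\le\int_0^\infty\Pr\big(\Gamma_T>x,\ T_1(T)\ge T/2\big)\,dx+\mathbb E\big[W_T\,\mathbb I\{T_2(T)\ge T/2\}\big]\\&\le\int_0^\infty e^{-\gamma xT/2}\,dx+W_0e^{-\beta T/2}.\end{aligned}$$
The last integral equals $28(\kappa+\sqrt d)/T$, which proves (3). ∎

## Appendix B: Proof of Theorem 2

We keep the normalized coordinates, also for $H^*$ and $H_m^*$. Constants in $O(\cdot)$ depend only on $d$ and $\zeta$.

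### Step 0: Three Auxiliary Lemmas

**Lemma 3 (Shift).** *Let $A,B$ be regions with $h_A\le h_B+\eta$ on $\Delta_d$, where $\eta\ge0$. Then $[x-\eta\mathbf 1]^+\in B$ for all $x\in A$, and $|B|\ge|A|-d\eta$.*

*Proof.* Given $u\in\mathbb R^d$, obtain $v$ from $[u]^+$ by setting to zero the coordinates with $x_j\le\eta$. Then
$$\langle[x-\eta\mathbf 1]^+,u\rangle\le\langle x,v\rangle-\eta\|v\|_1\le h_B(v)\le h_B(u).$$
This proves the membership. In particular $B$ contains a translate of $\{x\in A:x\succeq\eta\mathbf 1\}$, whose volume is at least $|A|-d\eta$. ∎

**Lemma 4 (Better of two).** *Let $X,X'$ be i.i.d. with values in an interval of length $b$, and let $Y=\max\{X,X'\}$. For $0\le\theta\le1/(2b)$,*
$$\mathbb Ee^{\theta(X-\mathbb EY)}\le1\qquad\text{and}\qquad\mathbb Ee^{\theta(\mathbb EX-Y)}\le1.$$

*Proof.* Put $s=\mathbb EY-\mathbb EX=\frac12\mathbb E|X-X'|$. Then $\operatorname{Var}X=\frac12\mathbb E(X-X')^2\le bs$. Also $\operatorname{Var}Y\le\mathbb E(Y-\mathbb EX)^2\le2\operatorname{Var}X\le2bs$.

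Since $e^x\le1+x+x^2$ for $|x|\le1$, both $\mathbb Ee^{\theta(X-\mathbb EX)}$ and $\mathbb Ee^{\theta(\mathbb EY-Y)}$ are at most $e^{2\theta^2bs}\le e^{\theta s}$. Multiply by $e^{-\theta s}$. ∎

**Lemma 5 (Approximation).** *For all $m\ge1$, $H^*-H_m^*=O(m^{-2/(d-1)})$.*

*Proof.* By [10], for $0<\eta\le1$ every convex body in $Q$ is within Euclidean Hausdorff distance $\eta$ of a polytope with $O(\eta^{-(d-1)/2})$ vertices. Projecting the vertices onto the body at most doubles the distance.

Apply this to $D(\mathcal P^*)$. By Carathéodory's theorem, each projected vertex lies below a convex combination of at most $d+1$ means. By Lemma 3, the region generated by all these $O(\eta^{-(d-1)/2})$ means has volume at least $H^*-2d\eta$. Choose $\eta$ of order $m^{-2/(d-1)}$. Bounded values of $m$ are covered by enlarging the constant. ∎

### Step 1: Reduction to Ordinary Outcomes

Let $\Lambda=[H_m^*-|A_T|]^+\le1$. The bound (5) is trivial if $n=0$, since then $T<12\kappa$. It is also trivial if $T$ is bounded in terms of $d$ and $\zeta$. Put $m_1=\lfloor\sqrt T\rfloor$. Using Lemma 5, we may therefore assume that $n\ge1$ and
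$$b\le\zeta,\qquad H^*-H_{m_1}^*\le b^d/2,\qquad 2T(dT+1)^de^{-1/(2b)}\le1/T.\tag{14}$$
Then $\kappa\le G\le T$ and $n\ge T/(24\kappa)$.

Let $\Lambda_1=[H_{m_1}^*-|A|]^+$, where $A$ is the region after Phase 1. Theorem 1 and $e^{-x}\le x^{-2}$ give
$$\mathbb E\Lambda_1=O\Big(\frac\kappa T+\frac{(\sqrt T+\kappa)^2}{T^2}\Big)=O(\kappa/T).\tag{15}$$

Let $\mathcal O$ be the event that all outcomes probed in Phase 2 are ordinary. We claim that
$$\Lambda\le2\Lambda_1\quad\text{outside }\mathcal O.\tag{16}$$
If $H^*-|A|>b^d$, then (14) gives $\Lambda\le H^*-|A|\le2\Lambda_1$.

Otherwise, take a probed outcome $x$ and $u\in\Delta_d$ with $\langle x,u\rangle>h_A(u)+b$. The box $[x-b\mathbf 1,x]$ is disjoint from $A$, and it lies in $[0,x]$ because $b\le\zeta$. The greedy commit in that round then gives $|A_T|\ge|A|+b^d\ge H^*$, so $\Lambda=0$.

### Step 2: Uniform Estimation

Condition on Phase 1. For one probe of group $g$ and $u\in\Delta_d$, let $X_g(u)$ be the largest of $h_A(u)$ and the values $\langle x,u\rangle$ over its ordinary outcomes $x$. Then $X_g(u)\in[h_A(u),h_A(u)+b]$. Let $f_{g,j}(u)$ be the expected maximum of $j$ independent copies of $X_g(u)$.

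The value $h_{M_g}(u)$ is the average of $n$ independent maxima of pairs. Put $\theta=1/(2b)$. Apply the second inequality of Lemma 4 to $X_g(u)$, and the first to the maximum of a pair. By Markov's inequality, each of the events
$$h_{M_g}(u)<f_{g,1}(u)-1/n,\qquad h_{M_g}(u)>f_{g,4}(u)+1/n$$
has probability at most $e^{-\theta}$.

Take a union bound over the groups and over the at most $(dT+1)^d$ points of $\Delta_d$ whose coordinates are multiples of $1/(dT)$. These points form a $1/T$-net in $\ell_1$, and all the functions involved are $1$-Lipschitz in $\ell_1$. By (14), there is an event $\mathcal E$ of probability at least $1-1/T$ on which
$$f_{g,1}-3/n\le h_{M_g}\le f_{g,4}+3/n\quad\text{on }\Delta_d,\text{ for all }g.\tag{17}$$

### Step 3: Volume of the Target

Still conditioning on Phase 1, let $p$ be the maximum over groups of the probability that one probe contains a non-ordinary outcome. Then
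$$\mathbb E[p\,\mathbb I_{\mathcal O}]\le p(1-p)^{2n}\le1/n.\tag{18}$$

If arm $k$ is in group $g$, then $f_{g,1}(u)\ge\langle\mu(k),u\rangle-p$. So on $\mathcal E$ we have $h_{D(\mathcal P^*)}\le h_M+\eta$ on $\Delta_d$, with $\eta=p+3/n$.

Let $I$ attain $H_m^*$. By Lemma 3, the points $[\mu(k)-\eta\mathbf 1]^+$, $k\in I$, lie in $M$. By Lemma 3 again, they generate a region of volume at least $H_m^*-d\eta$. The choice of $P$ gives
$$|B|\ge H_m^*-dp-3d/n\quad\text{on }\mathcal E.\tag{19}$$

### Step 4: Replacing One Argument of the Mixed Volume

Put $\Psi_i=V(B_1,\dots,B_i,B[d-i])$. Then $\Psi_0=|B|$, and $\Psi_d\le|A_T|$ by monotonicity. By symmetry and (2),
$$\Psi_{i-1}=\int h_B\,d\nu_i,\qquad \Psi_i=\int h_{B_i}\,d\nu_i.$$

Fix pass $i$. All sums below run over $y\in P$ with $w_y>0$. Since $y\in M$, we have $\langle y,v_y\rangle\le h_{M_{g(y)}}(v_y)$. As $\sum_yw_y\le1$, (17) gives, on $\mathcal E$,
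$$\Psi_{i-1}=\sum_yw_y\langle y,v_y\rangle\le\sum_yw_yf_{g(y),4}(v_y)+3/n.$$

Split the rounds assigned to $y$ into $n_y=\lceil mw_y\rceil$ blocks of eight. Let $Z_{y,s}$ be the maximum of $X_{g(y)}(v_y)$ over block $s$. The commit rule and $A\subseteq B_i$ imply $h_{B_i}(v_y)\ge Z_{y,s}$. By convexity of $h_{B_i}$,
$$\Psi_i\ge\sum_yw_yh_{B_i}(v_y)\ge\sum_{y,s}\frac{w_y}{n_y}Z_{y,s}.$$
Hence, on $\mathcal E$,
$$\Psi_{i-1}-\Psi_i\le\frac3n+\xi_i,\qquad \xi_i=\sum_{y,s}\frac{w_y}{n_y}\big(f_{g(y),4}(v_y)-Z_{y,s}\big).\tag{20}$$

Given the history before the pass, the $Z_{y,s}$ are independent. Each is the larger of two independent maxima of four samples. Since $mw_y/n_y\le1$, Lemma 4 yields $\mathbb Ee^{\theta m\xi_i}\le1$. Using $[x]^+\le e^x$,
$$\mathbb E[\xi_i]^+\le\frac1{\theta m}\le\frac2m.\tag{21}$$

### Step 5: Combining the Bounds

Sum (20) over $i$ and use (16) and (19). In all cases,
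$$\Lambda\le2\Lambda_1+\mathbb I_{\mathcal E^c}+dp\,\mathbb I_{\mathcal O}+\frac{6d}n+\sum_{i=1}^d[\xi_i]^+.$$
By (15), (18) and (21),
$$\mathbb E\Lambda\le O(\kappa/T)+\frac1T+\frac{7d}n+\frac{2d}m=O(\kappa/T).$$
This is (5). Finally, $H^*-H_m^*$ vanishes if $T\ge48dK_P$, and it is $O(T^{-2/(d-1)})$ in general by Lemma 5. This gives (6). ∎

## Appendix C: Proof of Theorem 3

Here we use the original coordinates.

### Part (a): A Hidden Intermittent Arm

Let $p=\frac12\min\{1,\kappa/T\}$. In instance $k$, every outcome is $(0,1,\dots,1)$, except that arm $k$ returns $\mathbf 1$ with probability $p$ in each round. Then $K_P=1$. If $\mathbf 1$ is never observed, the gap is $pV_0/(1-z_1)\ge\omega pV_0$.

Let $N_k$ be the number of probes of arm $k$ when the policy is fed only $(0,1,\dots,1)$. It depends only on the policy's randomness, and $\sum_kN_k=qT$. In instance $k$, the probability of never observing $\mathbf 1$ is $\mathbb E(1-p)^{N_k}$. By Jensen's inequality, its average over $k$ is at least $(1-p)^{T/\kappa}\ge1/2$. So some instance has expected gap at least $\omega pV_0/2$. ∎

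### Part (b): A Shared Burst

Let $p=1/(2T)$. For $s\in[0,d]$, the polytope $P_s=\{x\in Q:\sum_jx_j=s\}$ has at most $d2^{d-1}$ vertices, since its vertices lie on edges of $Q$ and each edge contains at most one. Assign one arm to each vertex.

In each round, with probability $p$ all these arms return $\mathbf 1$. Otherwise each returns its own vertex. Any remaining arms always return $\mathbf 0$. Then $\mathcal C^*=\tau_p(P_s)$. With probability at least $1/2$ no burst occurs in $T$ rounds, and in that case $\mathcal H(\mathcal A_T)\le\mathcal H(P_s)$.

It remains to choose $s$. Let $y$ be uniform on the box $[z,\mathbf 1]$, and put
$$\Sigma_0=\sum_j[y_j]^+,\qquad\Sigma_p=\sum_j\frac{[y_j-p]^+}{1-p}.$$
The point $y$ lies below a point of $\tau_p(P_s)$ exactly when $\Sigma_p\le s$, and below a point of $P_s$ exactly when $\Sigma_0\le s$.

The $j$th summand of $\Sigma_0-\Sigma_p$ is a tent function of $y_j$ with support $[0,1]$ and height $p$. Thus $0\le\Sigma_0-\Sigma_p\le dp$ and $\mathbb E(\Sigma_0-\Sigma_p)\ge\omega dp/2$. Moreover,
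$$\mathcal H(\tau_p(P_s))-\mathcal H(P_s)=V_0\Pr(\Sigma_p\le s<\Sigma_0).$$

Let $\rho=\sqrt{d/\omega}$, which is at least $dp$ because $T\ge\sqrt d$. Since $\operatorname{Var}\Sigma_0\le d/4$, Chebyshev's inequality gives $\Pr(|\Sigma_0-\mathbb E\Sigma_0|>\rho)\le\omega/4$. Outside this event, $[\Sigma_p,\Sigma_0]$ lies in $J=[\mathbb E\Sigma_0-2\rho,\mathbb E\Sigma_0+\rho]$. Hence
$$\int_J\Pr(\Sigma_p\le s<\Sigma_0)\,ds\ge\frac{\omega dp}2-\frac{\omega dp}4=\frac{\omega dp}4.$$
For some $s$, necessarily in $[0,d]$, the integrand is at least $\omega dp/(12\rho)=\omega^{3/2}\sqrt d/(24T)$. Multiplying by $V_0/2$ proves the claim. ∎

### Part (c): A Curved Deterministic Frontier

Put $n=d-1$, $R=\lceil(2T)^{1/n}\rceil$, $\delta=1/R$, and $f(y)=1-\|y\|_2^2/(2n)$ on $[0,1]^n$. For each $y\in\{0,\delta,\dots,1\}^n$, take an arm with constant outcome $(y,f(y))$. There are $(R+1)^n\le3^dT$ such arms. Any remaining arms return $\mathbf 0$.

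Since $T\le R^n/2$, at least $R^n/2$ of the points $y\in\{0,\delta,\dots,1-\delta\}^n$ are never executed. Fix one, and let $\phi_y$ be the affine function tangent to $f$ at $y$. Then
$$\phi_y(x)-f(x)=\|x-y\|_2^2/(2n).$$
So every executed outcome lies in the half-space $\{(x,t):t\le\phi_y(x)-\delta^2/(2n)\}$. This half-space is closed under decreasing coordinates, since $\nabla f(y)\preceq0$. It therefore contains every point below $\mathcal A_T$.

Let $w\succeq0$ with $\|w\|_1\le\delta/2$. Give weight $w_j/\delta$ to the arm at $y+\delta e_j$, and the remaining weight to the arm at $y$. This convex combination lies over $y+w$ at height at least $\phi_y(y+w)-\delta^2/(4n)$. Consequently the set
$$\Big\{(y+w,t):\ w\succeq0,\ \|w\|_1\le\frac\delta2,\ \frac{\delta^2}{4n}\le\phi_y(y+w)-t<\frac{\delta^2}{2n}\Big\}$$
consists of points below $\mathcal C^*$ that are not below $\mathcal A_T$. Its points have nonnegative coordinates, and its volume is $\frac{(\delta/2)^n}{n!}\cdot\frac{\delta^2}{4n}$.

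These sets are disjoint for different $y$. Because outcomes are deterministic, every point below $\mathcal A_T$ is also below $\mathcal C^*$. Hence
$$\mathcal L_T^{\rm HV}\ge\frac{R^n}2\cdot\frac{(\delta/2)^n}{n!}\cdot\frac{\delta^2}{4n}=\frac{\delta^2}{2^{n+3}\,n\cdot n!}.$$
The claim follows from $\delta\ge\frac12(2T)^{-1/n}$. ∎

## Appendix D: Proof of Theorem 4

Only (10) changes. In a round of type 1, condition on $\mathcal F_{t-1}$ and put $s=\mathbb EN\ge\Pi\ge\Gamma_{t-1}/14$. Let $N'$ be the number of closing arms that are probed. Then $\mathbb EN'=s/\kappa$.

Two given arms are both probed with probability at most $\kappa^{-2}$, so pairwise independence gives $\mathbb E[N'(N'-1)]\le s^2/\kappa^2$. By Cauchy–Schwarz,
$$\Pr(\Gamma_t=0)\ge\Pr(N'>0)\ge\frac{(\mathbb EN')^2}{\mathbb E[(N')^2]}\ge\frac s{\kappa+s}\ge\frac{\Gamma_{t-1}}{14(\kappa+1)}.$$
Steps 2 and 3 of Appendix A are unchanged, and Step 4 applies with $\gamma=1/(14(\kappa+1))$. ∎
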